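# Exploitability Minimization in Markov Pseudo-Games: Optimal Rates without Gradient Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of stationary points of exploitability in concave Markov pseudo-games. Goktas, Zhao, Chen, and Greenwald obtain a polynomial bound by assuming that an adversary's policy class is closed under policy improvement and that certain mismatch coefficients are finite. We remove both assumptions and determine the resulting complexity in terms of calls to a differentiable simulator. For any fixed discount factor and smoothness constant, the cost is polynomial in $1/\varepsilon$ and independent of the state, action, and parameter dimensions, and we identify its exponent up to a constant factor. If transition densities are bounded, the optimal cost is $\tilde\Theta(\varepsilon^{-8})$. If action values fall off with power $q$ around best responses, it is $\tilde\Theta(\varepsilon^{-8+8/q})$, which is $\tilde\Theta(\varepsilon^{-4})$ for strongly concave games. The lower bounds hold for all randomized algorithms.

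## 1 Introduction

In 1954, Arrow and Debreu derived the existence of competitive equilibrium from a **pseudo-game**, in which each player's feasible actions depend on the others' choices. A year later, Nikaido and Isoda studied equilibria through the players' total gain from unilateral deviations. The maximum of this gain is now called **exploitability**.

Goktas, Zhao, Chen, and Greenwald (2025), henceforth GZCG, carried both ideas to infinite horizon stochastic models. Their main theorem states that gradient descent-ascent between a generator of policies and an adversary reaches an approximate stationary point of exploitability in polynomially many steps, of unspecified degree. The best rate we know for min-max problems of this type is $O(\varepsilon^{-6})$, assuming mean-square smooth samples (Khan and Xu, 2026).

Both results require the adversary's objective to be **gradient dominated**. GZCG obtain this property from closure under policy improvement, which asks one parameter vector to be greedy at every state at once, and from bounded mismatch coefficients. The first condition is difficult to meet outside tabular or specially structured models. The second, as it enters their theorem, forces the state space to be finite (Section 3.3.2).

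**Contributions.** In Section 3.3, we replace the trained adversary by best responses computed only at the states a simulation visits (Theorem 1). In Section 3.4, we prove matching lower bounds (Theorem 2). Writing $H$ for the effective horizon and $L$ for a smoothness constant, the dependence on $\varepsilon$ is as follows.

| Smooth concave Markov pseudo-games | Upper bound | Lower bound |
|---|---|---|
| No further assumption | $\varepsilon^{-O(H\log 2HL)}$ | $\varepsilon^{-\Omega(H\log 2HL)}$ if $L\ge 8H\ge16$ |
| Bounded transition densities | $\tilde O(\varepsilon^{-8})$ | $\tilde\Omega(\varepsilon^{-8})$ |
| Growth of order $q\ge2$ | $\tilde O(\varepsilon^{-8+8/q})$ | $\tilde\Omega(\varepsilon^{-8+8/q})$ |

The second upper bound is polynomial in all parameters, and its hypothesis follows from GZCG's mismatch condition. We also show that their additional claim of stationarity at all states simultaneously fails, and we prove a substitute (Corollary 1). Section 4 discusses exchange economies.

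## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector, and $x_+=\max(x,0)$. Tildes hide logarithmic factors. Constants and polynomial degrees may depend on the growth exponent $q$. All functions are Borel.

**Terminology.** A function is **$\ell$-smooth** if its gradient is $\ell$-Lipschitz. For a function $\Phi$ on a closed convex set $\Theta$, let $\partial\Phi$ be the Fréchet subdifferential of its extension by $+\infty$. A point $\theta$ is **$(\varepsilon,\delta)$-stationary** if some $\theta^\dagger\in\Theta$ satisfies $\|\theta-\theta^\dagger\|\le\delta$ and $\operatorname{dist}(0,\partial\Phi(\theta^\dagger))\le\varepsilon$.

## 3 Markov Pseudo-Games

### 3.1 Model

A **Markov pseudo-game** has $n$ players, a Borel state space $\mathcal S$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. At state $s$, player $i$ chooses an action in a feasible set $\mathcal X_i(s,a_{-i})$ and receives a reward in $[0,1]$. The next state depends stochastically on $s$ and the action profile. We put $H=1/(1-\gamma)$ and divide discounted sums by $H$, so values lie in $[0,1]$.

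### 3.2 Solution Concepts

A **generator** is a family of feasible Markov policy profiles $\pi(\cdot;\theta)$, indexed by a closed convex Euclidean set $\Theta$. Let $v_i^\theta(s)$ be player $i$'s value under $\pi(\cdot;\theta)$. Let $v_i^{*,\theta}(s)$ be the supremum of her value over all feasible unilateral deviations. **State exploitability** and **exploitability** are
$$\phi(s,\theta)=\sum_i\big(v_i^{*,\theta}(s)-v_i^\theta(s)\big),\qquad \varphi(\theta)=\phi(\mu,\theta),$$
where a distribution in place of $s$ denotes an expectation. The profile is a generalized Nash equilibrium iff $\varphi(\theta)=0$. It is a generalized Markov perfect equilibrium (GMPE) iff $\phi(s,\theta)=0$ for all $s$.

### 3.3 Equilibrium Computation

#### 3.3.1 Policy Parameterization

We parameterize single deviating actions. A **chart** is a map $\rho_i(s,a_{-i};\cdot):U_i\to\mathcal X_i(s,a_{-i})$, where $U_i$ is a compact convex Euclidean set, scaled to have diameter at most $1$. In an ordinary Markov game, the chart is just this scaling.

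Fix $i$ and $\theta$, which we drop from the notation. Suppose player $i$ uses $u\in U$ while the others follow the generator. Let $r^u(s)$ be her reward and $P^u$ the transition kernel, with density $p^u(\cdot\mid s)$ relative to a $\sigma$-finite measure $\nu_s$. Define
$$T^uf(s)=(1-\gamma)r^u(s)+\gamma P^uf(s),\qquad \Gamma(s,u)=v^*(s)-T^uv^*(s)\in[0,1].$$
A **rule** $\tau$ is a Markov policy with values in $U$, possibly randomized and time-dependent. Its value is $v^\tau$.

#### 3.3.2 Algorithmic Assumptions

Each condition below is required for all $i$, $\theta$, and $s$. The first two assumptions are always in force.

**Assumption 1 (Concavity).** 1. $\min_u\Gamma(s,u)=0$, as holds when the chart is onto. 2. For every rule $\tau$, the map $u\mapsto T^uv^\tau(s)$ is concave.

**Assumption 2 (Smoothness).** The functions $r$ and $p$ are continuously differentiable in $z=(\theta,u)$. For some $L\ge1$, with the convention $0/0=0$,
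$$\|\nabla r\|\le L,\qquad \int\frac{\|\nabla p\|^2}{p}\,d\nu_s\le L^2,$$
and both $\|\nabla r(z)-\nabla r(z')\|$ and $\int\|\nabla p(z)-\nabla p(z')\|\,d\nu_s$ are at most $L^2\|z-z'\|$. The same bounds hold in $\theta$ when nobody deviates.

**Assumption 3 (Bounded Densities).** One can take $\nu_s=\mu$, with $p\le\kappa$ and $\|\nabla_up\|\le\kappa L$.

**Assumption 4 (Growth).** For some $q\ge2$ and $\lambda\in(0,1]$, there is an optimal $u^*(s)$ such that $\Gamma(s,u)\ge\lambda\|u-u^*(s)\|^q$ for all $u$.

A **simulator call** names $(i,s,\theta,u)$, or $(i,s,\theta)$ with no deviation. It returns $r$ and $\nabla r$, together with $p$ and $\nabla p$ at one successor state. The successor is either drawn from $p$ or named by the caller; our algorithms name successors only under Assumption 3. A draw from $\mu$ is also one call. The **cost** of a procedure is its expected number of calls, in the worst case over input states. GZCG describe their simulator along trajectories from $\mu$, whereas ours may be restarted at a given state.

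**Comparison with GZCG.** Their adversary's parameterization is a chart. Their gradient dominance conditions, read as applying to deviating policies as their proof requires, imply Assumption 1. Unlike them, we let the maximizing $u$ vary with the state. Assumption 2 is a quantitative form of the smoothness and bounded variance that their proof uses.

Their theorem sets $\varepsilon=\delta/C$, where $C$ is the supremum of a mismatch coefficient over all starting distributions. Starting at a point mass on $s$ gives $C\ge\mu(\{s\})^{-2}$. Thus $C<\infty$ makes $\mathcal S$ finite and implies Assumption 3 with $\kappa=\sqrt C$.

#### 3.3.3 Algorithm and Convergence

For a profile $\tau$ of stationary rules, held fixed as $\theta$ varies, define the **cumulative regret** $\psi(s,\theta,\tau)=\sum_i(v_i^{\tau_i,\theta}(s)-v_i^\theta(s))$. By Assumption 1 and measurable selection, $\phi=\max_\tau\psi$, and one $\tau$ attains the maximum at all states. Put $\ell=6nH^2L^2$.

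**Lemma 1.** *For every stationary rule $\tau$, the map $\theta\mapsto v^\tau(s)$ is $HL$-Lipschitz and $3H^2L^2$-smooth. The same holds for $v_i^\theta(s)$. Hence $\psi(s,\cdot,\tau)$ is $\ell$-smooth.*

> **Algorithm 1 (Exploitability descent).**
> **Inputs:** $\theta_0\in\Theta$, step size $h$, iteration count $I$, estimator $g$.
> 1. For $t=0,\dots,I-1$, set $\theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-h\,g(\theta_t))$, using fresh randomness.
> 2. Return $\theta_t$ for a uniformly random $t<I$.

**Lemma 2.** *Let $\Phi:\Theta\to[0,n]$ be continuous and put $\xi=\varepsilon^2/(960\ell)$. Suppose that at every $\theta$ we have $\|g(\theta)\|_2\le G$, and that some $\ell$-smooth $\Psi\le\Phi$ satisfies*
$$\Psi(\theta)\ge\Phi(\theta)-\xi,\qquad\|\mathbb Eg(\theta)-\nabla\Psi(\theta)\|^2\le2\ell\xi.$$
*With $h=\varepsilon^2/(240\ell G^2)$ and $I=\lceil120n/(h\varepsilon^2)\rceil$, Algorithm 1 returns an $(\varepsilon,\varepsilon/4\ell)$-stationary point of $\Phi$ with probability at least $9/10$.*

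It remains to build $g$. An **$\eta$-responder** is a procedure implementing a stationary rule $\tau$ such that $\mathbb E_{u\sim\tau(s)}\Gamma(s,u)\le\eta$ for every $s$. Summing along trajectories gives $0\le v^*-v^\tau\le H\eta$.

**Lemma 3.** *Let $\eta\in(0,1/2]$.*

*(a) There is an $\eta$-responder of cost at most $H\beta^2\eta^{-4H\ln\beta}$, where $\beta=192HL$.*

*(b) Under Assumption 3, there is one of cost $\operatorname{poly}(H,L,\kappa)\,\tilde O(\eta^{-2})$.*

Under growth, we can estimate the gradient of a responder's value for much less than it costs to run that responder.

**Lemma 4.** *Let Assumption 4 hold, put $R_0=2^{-q-8}H^{-2}L^{-1}$, and let $W\ge1$ bound the cost of a $(\lambda R_0^q)^2$-responder. For every $\eta\in(0,1/2]$, there are an $\eta$-responder $\tau$ and an estimator $D$ such that, for all $s$,*
$$\|D(s)\|_2\le8HL,\qquad\|\mathbb ED(s)-\nabla_\theta v^\tau(s)\|\le3H^2L\eta.$$
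*The cost of $D$ is $W\operatorname{poly}(H,L,1/\lambda)\,\tilde O(\eta^{-2+4/q})$.*

These lemmas yield our main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1/2]$. With a suitable estimator, Algorithm 1 returns an $(\varepsilon,\varepsilon/4\ell)$-stationary point of $\varphi$ with probability at least $9/10$, at the following cost.*

*(a) In general, $(nHL/\varepsilon)^{O(H\log 2HL)}$.*

*(b) Under Assumption 3, $\operatorname{poly}(n,H,L,\kappa)\,\tilde O(\varepsilon^{-8})$.*

*(c) Under Assumption 4, $C'\,\tilde O(\varepsilon^{-8+8/q})$, where $C'$ depends only on $n,H,L,\lambda,q$. If Assumption 3 also holds, one can take $C'=\operatorname{poly}(n,H,L,\kappa,1/\lambda)$.*

In other words, stationarity against all feasible deviations is attainable for any smooth generator, without an expressive adversary class.

#### 3.3.4 State Exploitability Minimization

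GZCG also assert that one point near their output is nearly stationary for $\phi(\upsilon,\cdot)$ for every distribution $\upsilon$. Such a point need not exist. Take one player, two absorbing states $s=\pm\frac12$, uniform $\mu$, actions in $[-1,1]$, and reward $1-(a-s)^2/4$. The generator $\pi(s;\theta)=\theta$ and a tabular adversary satisfy their assumptions. Yet the two derivatives $\partial_\theta\phi(s,\theta)=(\theta-s)/2$ always differ by $1/2$.

We instead treat the worst case. For an integer $B\ge1$, let $\Phi_B(\theta)=\sup_{\upsilon\le B\mu}\phi(\upsilon,\theta)$, where $\upsilon$ ranges over probability measures. If $\mathcal S$ is finite and $B\ge1/\min_s\mu(\{s\})$, then $\Phi_B=\max_s\phi(s,\cdot)$, whose zeros are exactly the GMPE in the generator's range.

**Corollary 1.** *Theorem 1(a) holds for $\Phi_B$, with $nHLB$ in place of $nHL$. Under Assumption 3, the cost is $\operatorname{poly}(n,H,L,\kappa,B,1/\varepsilon)$.*

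### 3.4 Lower Bounds

**Theorem 2.** *Let $\varepsilon$ be sufficiently small. Suppose a randomized algorithm returns an $(\varepsilon,\varepsilon)$-stationary point of $\varphi$ with probability at least $9/10$ on every instance of a class below. Its worst-case cost is:*

*(a) $\Omega(\varepsilon^{-(H/32)\ln(8HL)})$ under Assumptions 1 and 2, for any $H\ge2$ and $L\ge8H$;*

*(b) $\tilde\Omega(\varepsilon^{-8})$ under Assumptions 1, 2, and 3;*

*(c) $\tilde\Omega(\varepsilon^{-8+8/q})$ under Assumptions 1, 2, and 4, for any $q\ge2$.*

*The instances are Markov games with at most four players. In (b) and (c), $\gamma=1/2$ and the constants in the assumptions, other than $q$, are absolute.*

The exponent $8$ has three sources. Every stationary point of our instance reveals about $\varepsilon^{-2}$ hidden strings. Each string has about $\varepsilon^{-2}$ bits, one per state. Learning a bit takes about $\varepsilon^{-4}$ calls.

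## 4 Incomplete Markov Economies

Theorem 1 applies to exchange economy pseudo-games that satisfy our assumptions. Suppose feasible sets are budget sets with borrowing limits, and the generator keeps all prices bounded away from zero. Then expenditure shares give a chart that is affine and onto, so Assumption 1 reduces to concavity of action values. If budget sets are further intersected with aggregate constraints, as in GZCG, a smooth chart must be supplied, as it must in their work.

The auctioneer's reward is linear in her action, and she does not affect transitions. One call and one linear optimization therefore give her an exact responder. Consequently, Theorem 1(c) needs growth only for the consumers, and strongly concave consumer action values give the rate $\tilde O(\varepsilon^{-4})$.

## 5 Conclusion

We determined the cost of finding stationary points of exploitability without gradient dominance. The rates are sharp up to logarithms under bounded densities or growth. In the general case, the constant factor in the exponent remains open. As in GZCG, stationarity is only a necessary condition for equilibrium.

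## A Related Work

**Min-max optimization.** GZCG combine results of Daskalakis et al. (2020) and Bhandari and Russo (2019). Khan and Xu (2026) obtain $O(\varepsilon^{-6})$ under gradient dominance and $O(\varepsilon^{-3})$ under a Polyak–Łojasiewicz condition. Both bounds assume mean-square smoothness and concern a single adversary parameter vector. Wu et al. (2026) and Song and Xu (2026) prove nonconvex-concave lower bounds for zero-respecting algorithms. Lemma 2 is the standard argument of Davis and Drusvyatskiy (2019) and Jin et al. (2020). The idea of activating one part of a hard instance at a time comes from Arjevani et al. (2023).

**Planning.** Our responders build on single-agent methods. Kearns et al. (2002) introduced state-independent planning and the hidden-leaf argument that we adapt for Theorem 2(a). Lemma 3(a) uses the multilevel recursion of Beck et al. (2023), who treat finite action sets; Meunier et al. (2025) treat entropy-regularized continuous actions. We combine it with backward policy construction (Bagnell et al., 2003), which keeps every subproblem concave. Lemma 3(b) builds on random meshes (Rust, 1997; Belomestny and Schoenmakers, 2024). Grill et al. (2019) and Dam (2026) exploit smooth Bellman operators to obtain exponents independent of $\gamma$.

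**Nested stochastic optimization.** For two-stage problems, Hu et al. (2020) obtain an $O(\varepsilon^{-8})$ upper bound, along with lower bounds for an abstract biased oracle. Hu et al. (2023) obtain $\tilde O(\varepsilon^{-4})$ with a strongly convex inner problem, and Şen et al. (2026) treat finitely many stages. Lemma 4 uses randomized telescoping (Rhee and Glynn, 2015; Asi et al., 2021) and restarts (Juditsky and Nesterov, 2014). We know of no earlier matching bounds for exploitability.

## B Omitted Results and Proofs

Put $\alpha=(1+\gamma)/2$, so that $\alpha-\gamma=1-\alpha=1/(2H)$. We write $(\nabla T^u)f$ for the gradient of $T^uf$ with $f$ held fixed. Repeated runs of a procedure use independent randomness.

### B.1 Omitted Results and Proofs from Section 3.3

**Proof of Lemma 1.** Cauchy–Schwarz gives $\int\|\nabla p\|\,d\nu_s\le L$. Hence, for $|f|\le1$, the vector $(\nabla T^u)f(s)$ has norm at most $L$ and is $L^2$-Lipschitz in $z$. Also, for bounded $f$ and $f'$,
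$$\|(\nabla T^u)f-(\nabla T^u)f'\|\le L\|f-f'\|_\infty.\tag{1}$$
Differentiation under the integral is justified by integrating along segments and applying Fubini's theorem.

Let $v_0=0$ and $v_{k+1}(s)=\mathbb E_{u\sim\tau(s)}T^uv_k(s)$. By the product rule, the Lipschitz and smoothness constants of $v_k$ in $\theta$ satisfy
$$G_{k+1}\le L+\gamma G_k,\qquad\ell_{k+1}\le L^2+2LG_k+\gamma\ell_k.$$
Thus $G_k\le HL$ and $\ell_k\le3H^2L^2$. Moreover,
$$\|\nabla v_{k+1}-\nabla v_k\|_\infty\le L\gamma^{k-1}+\gamma\|\nabla v_k-\nabla v_{k-1}\|_\infty,$$
so the gradients converge uniformly. In the limit we obtain the stated bounds and
$$\nabla_\theta v^\tau(s)=\mathbb E_{u\sim\tau(s)}\big[(\nabla_\theta T^u)v^\tau(s)+\gamma P^u\nabla_\theta v^\tau(s)\big].\tag{2}$$
The case with no deviation is identical. ∎

**Proof of Lemma 2.** Smoothness of $\Psi$ and Young's inequality give, for all $\theta'$,
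$$\Phi(\theta')\ge\Phi(\theta)+\langle\mathbb Eg(\theta),\theta'-\theta\rangle-\ell\|\theta'-\theta\|^2-2\xi.$$
Let $M(\theta)=\min_{\theta'\in\Theta}\{\Phi(\theta')+2\ell\|\theta'-\theta\|^2\}\in[0,n]$. Let $\theta_t^\dagger$ attain $M(\theta_t)$, and put $d_t=\|\theta_t^\dagger-\theta_t\|$. Then $4\ell(\theta_t-\theta_t^\dagger)\in\partial\Phi(\theta_t^\dagger)$ and $\Phi(\theta_t^\dagger)\le\Phi(\theta_t)-2\ell d_t^2$.

Using $\theta_t^\dagger$ as a candidate in $M(\theta_{t+1})$ gives
$$\mathbb E[M(\theta_{t+1})\mid\theta_t]\le M(\theta_t)+4\ell h(2\xi-\ell d_t^2)+2\ell h^2G^2.$$
Summing, the returned index satisfies
$$\mathbb E(4\ell d_t)^2\le\frac{4n}{hI}+32\ell\xi+8\ell hG^2\le\frac{\varepsilon^2}{10}.$$
Markov's inequality finishes the proof. ∎

We use three basic estimators.

- The **rollout** of a rule follows it, stops at each step with probability $1-\gamma$, and returns the current reward. It lies in $[0,1]$, has mean $v^\tau(s)$, and takes $H$ steps on average.
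- Let $Z$ be an estimator with mean $\bar Z$ and $\sup_s\|Z(s)\|_2\le V$, where $V\ge1$. Its **score sample** is
$$g^Z(s,u)=(1-\gamma)\nabla r^u(s)+\gamma Z(S')\nabla\log p^u(S'\mid s),\qquad S'\sim P^u(\cdot\mid s).$$
It has mean $(\nabla T^u)\bar Z(s)$ and satisfies $\|g^Z\|_2\le LV$. We denote its two blocks by $g_\theta^Z$ and $g_u^Z$.
- The **rollout gradient** of a stationary rule follows it until the same random stop, and there returns $Hg_\theta^Z$, with $Z$ the rule's rollout. By (2), it is unbiased for $\nabla_\theta v^\tau(s)$. It has $\|\cdot\|_2\le HL$ and takes $O(H)$ steps on average. The same construction estimates $\nabla_\theta v_i^\theta(s)$.

**Lemma 5.** *Let $F$ be concave and differentiable on $U$. Suppose the stochastic gradients satisfy $\|g_t\|_2\le\sigma$ and have conditional bias at most $b$, where $F$ and $b$ may be random but are fixed before the first step. Then $N$ steps of projected ascent yield $\bar u$ with $\|\max F-F(\bar u)\|_2\le3\sigma/\sqrt N+\|b\|_2$.*

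**Proof.** Use steps $h_t=(2\sum_{j\le t}\|g_j\|^2)^{-1/2}$ (Streeter and McMahan, 2010), staying put while the sum is zero. Average the iterates. The projection inequality gives
$$\sum_t\langle g_t,u^*-u_t\rangle\le\frac1{2h_N}+\frac12\sum_th_t\|g_t\|^2\le\Big(2\sum_t\|g_t\|^2\Big)^{1/2}.$$
Replacing $g_t$ by $\nabla F(u_t)$ adds at most $Nb$, plus a martingale of norm at most $\sigma\sqrt N$. Divide by $N$ and use concavity. ∎

**Proof of Lemma 3(a).** We construct estimators $Y_k$ whose means $v_k$ are values of rules, such that
$$\sup_s\|Y_k(s)-v^*(s)\|_2\le\alpha^k,\qquad\operatorname{cost}(Y_k)\le H\beta^{2k}.$$
Let $Y_{-1}=0$, and let $Y_0$ be the rollout of a constant rule. Given $Y_0,\dots,Y_k$, set
$$Z_k=\sum_{l=0}^k\frac{\mathbb 1_l}{w_l}(Y_l-Y_{l-1}),\qquad w_l=(\alpha/\beta)^l.$$
Here the $\mathbb 1_l$ are independent Bernoulli variables of mean $w_l$, and a term is computed only if $\mathbb 1_l=1$. The mean of $Z_k$ is $v_k$. Since $\|Y_l-Y_{l-1}\|_2\le3\alpha^l$ and $\alpha\beta\ge4$,
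$$\|Z_k(s)\|_2\le6(\alpha\beta)^{k/2},\qquad\operatorname{cost}(Z_k)\le3H(\alpha\beta)^k.$$

Put $\sigma=6L(\alpha\beta)^{k/2}$ and $N=\lceil(8H\sigma\alpha^{-k})^2\rceil$. At state $s$, apply Lemma 5 to the concave function $u\mapsto T^uv_k(s)$, using $N$ samples $g_u^{Z_k}$. Call the output $A_{k+1}(s)$. Let $Y_{k+1}(s)$ average $N$ fresh copies of $(1-\gamma)r^u(s)+\gamma Z_k(S')$ at $u=A_{k+1}(s)$.

The mean of $Y_{k+1}$ is the value of playing $A_{k+1}$ once and then following the previous rule. Adding the sampling, optimization, and continuation errors gives
$$\|Y_{k+1}(s)-v^*(s)\|_2\le\frac{\sigma}{\sqrt N}+\frac{3\sigma}{\sqrt N}+\gamma\alpha^k\le\alpha^{k+1}.$$
Since $N\le2(48HL)^2(\beta/\alpha)^k$, the cost is at most $2N\cdot4H(\alpha\beta)^k\le H\beta^{2k+2}$. This closes the induction.

Finally, $v^*\ge v_{k-1}$ implies $\mathbb E\Gamma(s,A_k(s))\le v^*(s)-v_k(s)\le\alpha^k$. Take $k=\lceil2H\ln(1/\eta)\rceil$. ∎

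**Proof of Lemma 3(b).** For a random function $f$, write $\|f\|_\mu^2=\mathbb E\int f^2d\mu$. Put $A=8H^2\kappa^2L$. We construct random functions $u_k:\mathcal S\to U$ and $f_k:\mathcal S\to\mathbb R$ with $\|f_k-v^*\|_\mu\le A\alpha^k$, starting from $f_0=0$.

*Construction.* At stage $k$, let $N_k=\lceil(3\kappa L(1+3Ak))^2\alpha^{-2k-2}\rceil$. Store $2N_k$ conditionally independent pairs $(x,y)$, where
$$x\sim\mu,\qquad y=\sum_{l=1}^k\mathbb 1_l\,\alpha^{-2l}(f_l-f_{l-1})(x),\qquad\mathbb 1_l\sim\operatorname{Bernoulli}(\alpha^{2l}).$$
Then $y$ has conditional mean $f_k(x)$, and $\|y\|_2\le3Ak$.

For any $s$, compute $u_{k+1}(s)$ by Lemma 5 from the first $N_k$ pairs, with gradients $(1-\gamma)\nabla_ur^u(s)+\gamma y\nabla_up^u(x\mid s)$. Let $f_{k+1}(s)$ average $(1-\gamma)r^u(s)+\gamma y\,p^u(x\mid s)$ over the other pairs, at $u=u_{k+1}(s)$.

For the analysis, let $v_0$ be the value of a constant rule, and let $v_{k+1}(s)=T^{u_{k+1}(s)}v_k(s)$. Given the stored data, each $v_k$ is the value of a rule.

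*Evaluation error.* Put $\zeta_0=-v_0$ and $\zeta_{k+1}(s)=f_{k+1}(s)-T^{u_{k+1}(s)}f_k(s)$. The choice of sample sizes gives $\|\zeta_k\|_\mu\le\alpha^k$. Unrolling,
$$f_k-v_k=\zeta_k+\sum_{t=1}^k\gamma^tP^{u_k}\cdots P^{u_{k-t+1}}\zeta_{k-t}.$$
Every product of kernels here is at most $\kappa\mu$, whatever the data. Hence
$$\|f_k-v_k\|_\mu\le\kappa\sum_t\gamma^t\alpha^{k-t}\le2H\kappa\alpha^k.$$

*Optimization error.* Relative to the concave function $u\mapsto T^uv_k(s)$, the gradients have bias at most $\kappa L\int|f_k-v_k|\,d\mu$. Lemma 5 therefore bounds the $\|\cdot\|_2$-norm of the optimization gap by $3H\kappa^2L\alpha^k$. Let $e_k=\sup_s\|v^*(s)-v_k(s)\|_2$. Comparison with a fixed optimal action at $s$ gives
$$e_{k+1}\le\gamma e_k+3H\kappa^2L\alpha^k,$$
so $e_k\le6H^2\kappa^2L\alpha^k$. The two error bounds at $k+1$ close the induction.

*Cost.* Evaluating $f_l$ at one state takes $2N_{l-1}$ calls, so one pair costs $\operatorname{poly}(H,L,\kappa,k)$. Building all the data and returning $u_k(s)$ thus costs $\operatorname{poly}(H,L,\kappa,k)\alpha^{-2k}$. Since $\mathbb E\Gamma(s,u_k(s))\le e_k$, it suffices to take the least $k$ with $A\alpha^k\le\eta$. The responder rebuilds its data on each run. ∎

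For the next lemma, fix $s$ and abbreviate $\Gamma(u)=\Gamma(s,u)$.

**Lemma 6.** *Let Assumption 4 hold. Let $R\in(0,1]$, $\omega=\lambda R^{q-1}/8$, and $N=\lceil4L^2/\omega^2\rceil$. Suppose stochastic gradients of $-\Gamma$ have conditional second moment at most $4L^2$ and bias at most $\omega$. From a random start $u_1$ with $\|\Gamma(u_1)\|_2\le\lambda(2R)^q$, a run of $N$ steps yields $\bar u$ with $\|\Gamma(\bar u)\|_2\le\lambda R^q$.*

**Proof.** The function $\Gamma$ is convex because $v^*$ is the value of a rule. Clip gradients to norm $\omega N$, run projected ascent with step $h=R/(\omega N)$, and average the iterates.

The clipped gradients $\hat g_t$ have conditional second moment at most $\omega^2N$ and bias at most $2\omega$. Expanding the square shows that $\|\sum_t\|\hat g_t\|^2\|_2\le\sqrt2\,\omega^2N^2$. Let $X=\frac1N\sum_t\Gamma(u_t)$ and $Y^2=\frac1N\sum_t\|u_t-u^*\|^2$. The projection inequality gives
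$$X\le\frac{\|u_1-u^*\|^2}{2hN}+\frac h{2N}\sum_t\|\hat g_t\|^2+2\omega Y+E,$$
where $E$ is a martingale average with $\|E\|_2\le\omega\|Y\|_2$.

Growth and Jensen's inequality give $\mathbb E\|u_1-u^*\|^4\le(2R)^4$. Therefore $\|X\|_2\le3\omega(R+\|Y\|_2)$. Write $\|X\|_2=\lambda\varrho^q$. Growth and Jensen's inequality also give $\|Y\|_2\le\varrho$. If $\varrho>R$, then $\lambda\varrho^q\le6\omega\varrho$, so $\varrho^{q-1}\le\frac34R^{q-1}$, a contradiction. Finally, $\Gamma(\bar u)\le X$. ∎

**Proof of Lemma 4.** Put
$$R_l=2^{-l}R_0,\qquad\omega_l=\lambda R_l^{q-1}/8,\qquad N_l=\lceil4L^2/\omega_l^2\rceil,\qquad C_0=2H(W+2).$$
Call an estimator $Z$ **$b$-good** if $\|\bar Z-v^*\|_\infty\le b$, $\sup_s\|Z(s)\|_2\le2$, and its cost is at most $C_0$. The rollout of the given responder is $(\omega_0/L)$-good.

*Step 1: a ladder of actions.* Let $Z$ be $b$-good, with $Lb\le\omega_J$. Draw $u_0$ from the given responder. Since $\Gamma\le1$, we have $\|\Gamma(u_0)\|_2\le\lambda R_0^q$. For $1\le l\le J$, obtain $u_l$ from $u_{l-1}$ by Lemma 6, with $R=R_l$ and samples $g_u^Z$. The bias condition holds by (1). Thus
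$$\|\Gamma(u_l)\|_2\le\lambda R_l^q,\qquad\|u_l-u_{l-1}\|_2\le3R_l.\tag{3}$$
Reaching $u_l$ takes at most $2N_l$ score samples.

*Step 2: reducing bias at no extra cost.* Given a $b$-good $Z$ with $0<b\le\omega_0/L$, we build an $\alpha b$-good $Z^+$. Take the largest $J$ with $Lb\le\omega_J$.

Let $\Delta_l$ average $N_l$ copies of $\langle g_u^Z(s,\tilde u),u_l-u_{l-1}\rangle$, with each $\tilde u$ uniform on the segment $[u_{l-1},u_l]$. Its conditional mean is $T^{u_l}\bar Z(s)-T^{u_{l-1}}\bar Z(s)$. By (1), this is within $\omega_l\|u_l-u_{l-1}\|$ of $\Gamma(u_{l-1})-\Gamma(u_l)$. The conditional standard deviation obeys the same bound. By (3),
$$\|\Delta_l\|_2\le(2^q+1)\lambda R_l^q+6\omega_lR_l\le2^{q+4}\omega_lR_l.$$

Define $Z^+(s)=Y+E$ as follows.

- With probability $1-\gamma$, let $Y=r^{u_0}(s)$. Otherwise, let $Y=Z(S')$ with $S'\sim P^{u_0}(\cdot\mid s)$.
- Select level $l\in\{1,\dots,J\}$ with probability $w_l=2^{-l}/(6HN_l)$, climb the ladder to that level, and let $E=\Delta_l/w_l$. With the remaining probability, let $E=0$.

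For the second moment, $\|Y\|_2\le\sqrt{4-3/H}\le2-3/(4H)$. Since $N_l\omega_l^2\le5L^2$,
$$\|E\|_2^2=\sum_l\frac{\|\Delta_l\|_2^2}{w_l}\le30\cdot4^{q+4}HL^2R_0^2\le\frac1{4H^2}.$$
Hence $\|Z^+(s)\|_2\le2$.

For the cost, $E$ uses at most $\sum_l3N_lw_l\le1/(2H)$ score samples on average. The total is at most
$$W+1+\gamma C_0+\frac{1+C_0}{2H}\le C_0.$$

For the bias, the means telescope to $\mathbb E\,T^{u_J}\bar Z(s)$, which is within $\gamma b+\lambda R_J^q$ of $v^*(s)$. Maximality of $J$ gives $\omega_J<2^{q-1}Lb$. Thus
$$\lambda R_J^q=8\omega_JR_J\le2^{q+2}LR_0b\le\frac b{2H},$$
and $Z^+$ is $\alpha b$-good. Iterating finitely often gives a $b$-good estimator for every $b>0$.

*Step 3: the gradient.* Now let $J\ge0$ be least with $\lambda R_J^q\le\eta$, and fix a $\min(\eta,\omega_J/L)$-good $Z$. The rule $\tau$ that plays $u_J$ is an $\eta$-responder. Set $D_0=0$ and
$$D_{k+1}(s)=g_\theta^Z(s,u_0)+\mathbb 1\,D_k(S')+E',$$
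where $\mathbb 1\sim\operatorname{Bernoulli}(\gamma)$ and $S'\sim P^{u_0}(\cdot\mid s)$. For $1\le l\le J$, the correction $E'$ equals $\Delta_l'/w_l'$ with probability $w_l'=l^24^{-l}/(2H)$. Otherwise it is zero. Here
$$\Delta_l'=\bar g(u_l)-\bar g(u_{l-1})+\gamma\big\langle\nabla_u\log p^{\tilde u}(\tilde S\mid s),\,u_l-u_{l-1}\big\rangle D_k(\tilde S),$$
where $\bar g(u)$ averages $N_l$ copies of $g_\theta^Z(s,u)$, the point $\tilde u$ is uniform on $[u_{l-1},u_l]$, and $\tilde S\sim P^{\tilde u}(\cdot\mid s)$.

The means telescope to
$$\bar D_{k+1}(s)=\mathbb E_{u\sim\tau(s)}\big[(\nabla_\theta T^u)\bar Z(s)+\gamma P^u\bar D_k(s)\big].$$
Comparing with (2) and using (1) gives
$$\|\bar D_k-\nabla_\theta v^\tau\|_\infty\le HL(\eta+H\eta+\gamma^k).$$
Take $D=D_k$ with $\gamma^k\le\eta$. This proves the bias bound.

For the second moment, suppose $\sup_s\|D_k(s)\|_2\le8HL$. Since $|\bar Z|\le2$, the map $u\mapsto(\nabla_\theta T^u)\bar Z(s)$ is $2L^2$-Lipschitz. By (3),
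$$\|\Delta_l'\|_2\le6L^2R_l+2\omega_l+24HL^2R_l\le31HL^2R_l.$$
Hence $\|E'\|_2^2\le2\cdot31^2H^3L^4R_0^2\sum_ll^{-2}\le L^2$, and
$$\|D_{k+1}(s)\|_2\le2L+8\sqrt\gamma HL+L\le8HL.$$

Finally, $D_{k+1}$ invokes $D_k$ at most $\gamma+\sum_lw_l'\le\alpha$ times on average. Its cost is therefore $O(HC_0(1+\sum_lw_l'N_l))$, uniformly in $k$. This is at most $W\operatorname{poly}(H,L,1/\lambda)(1+J^34^{J(q-2)})$. Minimality of $J$ gives $2^{Jq}\le2^q/\eta$, which proves the cost bound. ∎

**Proof of Theorem 1.** Set $\eta=\xi/(nH)$. At $\theta$, let $\tau$ be a profile of $\eta$-responders, and put $\Psi=\psi(\mu,\cdot,\tau)$. Then $\Psi$ is $\ell$-smooth, $\Psi\le\varphi$, and $\Psi(\theta)\ge\varphi(\theta)-\xi$.

Draw $s\sim\mu$. Let $g(\theta)$ sum, over players, an estimate of $\nabla_\theta v_i^{\tau_i,\theta}(s)$ minus the rollout gradient of $v_i^\theta(s)$. For (a) and (b), use rollout gradients of the responders in Lemma 3, which are unbiased. For (c), use Lemma 4; the squared bias is at most $(3nH^2L\eta)^2\le2\ell\xi$. In all cases, $G=9nHL$ is valid.

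Lemma 2 now applies with $I=\operatorname{poly}(n,H,L)\,\varepsilon^{-4}$. Since $\eta=\varepsilon^2/(960nH\ell)$, multiplying by the cost of one iteration gives the three bounds. In (c), $W$ is supplied by Lemma 3 and does not depend on $\varepsilon$. ∎

**Proof of Corollary 1.** We change only the choice of starting state. Draw $s_1,\dots,s_N\sim\mu$, where $B$ divides $N$. Estimate each $\phi(s_j,\theta)$ using $N$ rollouts per value. The mean absolute error is at most $e=nH\eta+2n/\sqrt N$. Choose uniformly among the $N/B$ states with the largest estimates. The chosen state has a law $\upsilon\le B\mu$.

Let $w\le B$ be any probability density relative to $\mu$, and let $\bar w$ be its sample mean. The weights $w(s_j)/(N\max(1,\bar w))$ are at most $B/N$ and sum to at most $1$. Hence the average of the $N/B$ largest true values is at least
$$\frac1N\sum_jw(s_j)\phi(s_j,\theta)-n(\bar w-1)_+.$$
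Taking expectations and accounting for estimation error gives
$$\phi(\upsilon,\theta)\ge\Phi_B(\theta)-n\sqrt{B/N}-2Be.$$
For polynomially large $N$ and $1/\eta$, Lemma 2 therefore applies to $\Phi_B$ with $\Psi=\psi(\upsilon,\cdot,\tau)$. Lemma 3 bounds the cost. ∎

### B.2 Omitted Results and Proofs from Section 3.4

It suffices to give a distribution over instances on which every algorithm limited to $Q$ calls succeeds with probability at most $3/4$. By Markov's inequality, success probability $9/10$ then requires cost at least $Q/10$.

**Proof of Theorem 2(a).** Let $\varepsilon\le10^{-3}$, and set
$$K=\Big\lfloor\frac L{\sqrt{2H}}\Big\rfloor\ge(8HL)^{1/4}\ge4,\qquad h=\Big\lfloor\frac{\ln(1/4\varepsilon)}{2\ln(1/\gamma)}\Big\rfloor\ge\frac H8\ln\frac1\varepsilon.$$
The states form a $K$-ary tree of depth $h$ with absorbing leaves, and play starts at the root. Player 1 chooses a probability vector $x=\sqrt2\,u$. The game moves to child $j$ with probability $(1-\gamma)/K+\gamma x_j$. Player 2 chooses a number $a\in[0,1]$ and earns nothing.

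Player 1 earns nothing except at one uniformly random leaf. There her reward is $a$ or $1-a$, according to a hidden fair bit. The generator has player 1 play uniformly and player 2 play $\theta\in[0,1]$. Action values are affine in own actions, and $\sum_j\|\nabla p_j\|^2/p_j\le2K^2H\le L^2$. Thus Assumptions 1 and 2 hold.

Exploitability equals $c\theta$ or $c(1-\theta)$, where
$$c\ge\gamma^h(\gamma^h-K^{-h})\ge\gamma^{2h}/2\ge2\varepsilon.$$
A successful output must therefore lie within $\varepsilon$ of the endpoint determined by the hidden bit. Only a call at the hidden leaf reveals that bit. With $Q=K^h/2$ calls, the success probability is at most $3/4$. ∎

**Proof of Theorem 2(b) and (c).** We treat (b) as the case $q=\infty$. For an integer $m$, put
$$K=\lceil m^{2/q}\rceil\le m,\qquad d=\lceil\max(m/K,\ 1280\ln m)\rceil.$$
Choose the largest $m$ with $\varepsilon\sqrt{Kd}\le10^{-5}$. Since $m\le Kd=O(m\log m)$, we have $m=\tilde\Omega(\varepsilon^{-2})$.

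*Step 1: hidden data.* Draw independent uniform signs $c_{sj}$ for $s\le d$ and $j\le m$. Let $M$ be a large multiple of $4mK$. Independently for each $(s,j)$, let $(\zeta_{sjk})_{k\le M}$ be a uniformly random arrangement of a list in which $\pm1$ has frequency
$$\frac1{2K}\pm\frac{c_{sj}}{4m}$$
and the remaining entries are $0$. The list has mean $c_{sj}/(2m)$. We call the entries with second index $j$ **block $j$**.

The parameter is $\theta=(\sqrt K/m)\,t$, where $t\in[-1,1]^{d\times m}$. Define the correlations
$$y_j=\frac1d\sum_sc_{sj}t_{sj}.$$
The linear map $\theta\mapsto y$ has norm $m/\sqrt{Kd}\le\sqrt m$.

Fix a smooth function $\vartheta$ that equals $\pi/2$ on $(-\infty,\frac14]$, equals $0$ on $[\frac12,\infty)$, and satisfies $|\vartheta'|\le7$. Define the **gates**
$$\Lambda_j(y)=\cos\vartheta(y_1)\cdots\cos\vartheta(y_{j-1})\,\sin\vartheta(y_j).$$
These are spherical coordinates, so the vector $\Lambda$ is $1$-Lipschitz in the angles. The identity $\prod_k\cos\beta_k=\mathbb E\cos(\sum_k\pm\beta_k)$, with independent uniform signs, shows that each gate is $1$-smooth in the angles. Thus, as functions of $y$, the vector $\Lambda$ is $O(1)$-Lipschitz and each $\Lambda_j$ is $O(1)$-smooth.

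*Step 2: the game.* Let $\gamma=1/2$. There are **decision states** $s\le d$, **outcome states** $(k,b)$ with $k\le M$ and $b=\pm1$, and a sink. The distribution $\mu$ gives each of these three classes mass $1/3$, spread uniformly. Outcome states and the sink lead to the sink.

Players 3 and 4 choose actions in $\Theta/\max(1,\operatorname{diam}\Theta)$, and both earn $1-\|a_3-a_4\|^2$. The generator has both play the rescaled $\theta$, so neither has regret. The other players' rewards read $t$ from player 3's action.

Player 2 chooses $a_2\in[0,1]$ and earns
$$a_2\Big(1-\frac1{2m}\sum_j(y_j-\tfrac18)_+^2\Big).$$
The generator has her play $0$.

Player 1 chooses $x=(x_j^+,x_j^-)_{j\le m}\ge0$ with coordinate sum at most $1$. Her chart is $x=\sqrt{2K}\,u$, so $\operatorname{diam}U_1=K^{-1/2}$. The generator has her play $0$. She earns
$$\frac18\Big[\frac{2+b}4+\frac{E_s(x)-2\|x\|^2}{16m}\Big],\qquad E_s(x)=\sum_j\Big[6\Lambda_j(y)(x_j^++x_j^-)-\frac{t_{sj}}3(x_j^+-x_j^-)\Big].$$
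Here $b=0$ outside outcome states, and $E_s$ is omitted outside decision states.

Put $\chi_j(x)=(x_j^+-\frac13)_+^2-(x_j^--\frac13)_+^2$. From decision state $s$, the game moves to $(k,b)$ with probability
$$\frac1{2M}\Big(1+b\sum_j\zeta_{sjk}\chi_j(x)\Big).$$
The sum has absolute value at most $4/9$. At most two coordinates of $x$ contribute to it or to its gradient.

Outside decision states, $x=0$ is optimal. Player 1's optimal value at $(k,b)$ is $\frac18(\frac12+\frac b8)$. Her optimal action value at a decision state is therefore a constant plus $F_s(x)/(256m)$, where
$$F_s(x)=E_s(x)+\sum_jc_{sj}\chi_j(x)-2\|x\|^2.$$
This function is $2$-strongly concave and vanishes at $0$. Summing regrets,
$$768m\,\varphi(\theta)=768m+\frac1d\sum_s\max_xF_s(x)-384\sum_j(y_j-\tfrac18)_+^2.\tag{4}$$

*Step 3: the assumptions.* Players 2, 3, and 4 do not affect transitions, so concavity and growth are immediate for them.

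Under any rule, player 1's values at outcome states differ from the optimal ones by a common constant plus a term in $[-1/(128m),0]$. This changes each coefficient $c_{sj}$ in $F_s$ by at most $1/2$, which preserves concavity. Hence Assumption 1 holds.

For finite $q$, strong concavity gives, at every state,
$$\Gamma(s,u)\ge\frac K{128m}\|u-u^*\|^2\ge\frac1{128}\|u-u^*\|^q,$$
because $\|u-u^*\|\le K^{-1/2}$ and $K^{q/2}\ge m$. Hence Assumption 4 holds.

We next check Assumption 2. Apart from $t_s$, the nonconstant coefficients in the rewards of players 1 and 2 depend on $\theta$ through $y$, and they carry a factor $1/m$. The maps $\theta\mapsto y$ and $u\mapsto x$ have norms $O(\sqrt m)$. The term containing $t_s$ is an absolute multiple of $\langle\theta_s,u^+-u^-\rangle$, and $\|\theta_s\|\le1$. Together with the bounds on the gates, these facts show that all rewards are $O(1)$-Lipschitz and $O(1)$-smooth.

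In the transitions, each list has a fraction $1/K$ of nonzero entries, and at most four coordinates contribute at any pair of actions. The two integral bounds in Assumption 2 thus hold with constants $O(1/K)$ in $x$, and hence $O(1)$ in $u$. When $K=1$, Assumption 3 also holds, with $\kappa=9$.

*Step 4: stationary points reveal every block.* Consider the feasible direction that changes only column $j$ of $t$, with $\dot t_{sj}=c_{sj}-t_{sj}$. Its norm in $\theta$ is at most $2\sqrt{Kd}/m$. Along it,
$$\dot y_j=\frac1d\sum_s|c_{sj}-t_{sj}|=1-y_j.$$
Maximizers in (4) are unique, so we may differentiate with them held fixed.

Suppose first that some $y_j\in(\frac14,\frac12)$. Along its direction, the average of the maxima in (4) grows at rate at most $(42+\frac13)(1-y_j)$. The last term falls at rate at least $96(1-y_j)$. The derivative of (4) is thus below $-1$.

Suppose instead that no correlation lies in $(\frac14,\frac12)$, and let $j$ be the first index with $y_j\le\frac14$. Then $\Lambda$ is the $j$th unit vector, and its derivative in this direction vanishes. The maximizer of $F_s$ is
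$$x_j^\pm=\frac12\pm\frac{c_{sj}-t_{sj}}{12},$$
with all other coordinates zero. Indeed, the two corresponding partial derivatives are equal and at least $7/3$, while all others are at most $1/3$. The derivative of (4) is therefore at most
$$-\frac1{18d}\sum_s(c_{sj}-t_{sj})^2\le-\frac{(1-y_j)^2}{18}\le-\frac1{32}.$$

In either case, $\operatorname{dist}(0,\partial\varphi)\ge1/(49152\sqrt{Kd})>\varepsilon$. A point with a subgradient of norm at most $\varepsilon$ must consequently have all $y_j\ge1/2$. Since $\varepsilon\sqrt m\le10^{-5}$, every successful output has $y_j>1/8$ for all $j$.

*Step 5: the cost of revealing the blocks.* Put $B=dm^2/(1000K)$ and $Q=mB/4$. A call reads at most two table entries. Apart from those entries, its answer depends on the signs $c_{\cdot j}$ only if the query has $y_j>1/8$.

For $M$ large, replacing the lists by independent entries with the stated frequencies changes the law of a $Q$-call run by at most $0.01$ in total variation. We make this replacement.

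Fix $j$, and consider an auxiliary run in which the simulator replaces $y_j$ by the constant $0$. Stop this run before it reads more than $B$ distinct entries of block $j$. Let $\mathcal E_j$ be the event that one of its queries, or its output, has true correlation $y_j>1/8$. The real and auxiliary runs agree until this happens or the auxiliary run stops. Thus $\mathcal E_j$ occurs whenever the real run succeeds while reading at most $B$ entries of block $j$.

Compare the auxiliary run with one in which block $j$ has symmetric frequencies $1/(2K)$. Under this reference law $\mathbb P_0$, all queries are independent of $c_{\cdot j}$. For large $m$ we have $Q+1\le m^5$, so Hoeffding's inequality gives
$$\mathbb P_0(\mathcal E_j)\le(Q+1)e^{-d/128}\le e^{-d/256}.$$
Each new entry of block $j$ contributes at most its $\chi^2$-divergence, $K/(4m^2)$, to the relative entropy. By the chain rule, the joint laws of the signs and the transcript have relative entropy at most $d/4000$. Data processing gives
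$$\mathbb P(\mathcal E_j)\le\frac{d/4000+\ln2}{\ln(1/\mathbb P_0(\mathcal E_j))}\le\frac1{10}$$
for large $m$.

A run of $Q$ calls reads more than $B$ entries in at most $m/2$ blocks. Success therefore requires at least half of the events $\mathcal E_j$. By Markov's inequality, its probability is at most $0.2+0.01$.

Finally,
$$Q=\frac{dm^3}{4000K}\ge\frac{m^4}{4000K^2}=\Omega(m^{4-4/q})=\tilde\Omega(\varepsilon^{-8+8/q}).\qquad∎$$
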